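# ON THE NORMALITY OF OPTIMALITY CONDITIONS FOR THE VON KÁRMÁN PLATE WITH A BALL OF ADMISSIBLE LOADS

Claude

*Autonomous unpublished manuscript*

*Summary.* Bock, Hlaváček and Lovíšek derived optimality conditions for a von Kármán plate controlled by a perpendicular load from a ball of radius $K$ in $L^2$. They proved that the multiplier $\lambda_0$ of the cost is nonzero if the load is smaller than a multiple of $(1-\gamma)^{3/2}$, where $\gamma<1$ measures the edge compression. We study how far this restriction can be removed.

For every plate with $\gamma<1$ it is unnecessary, except at a set of radii which has no finite accumulation point and does not depend on the cost. Exceptional radii do occur. For every $m$ we construct a nearly square plate, with mixed boundary conditions and no edge stress, which has at least $m$ radii where $\lambda_0=0$ is forced for an open set of tracking targets. In the last part we construct an elastically supported circular plate for which the bound $(1-\gamma)^{3/2}$ is sharp up to a constant factor as $\gamma\to1$.

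*Key words:* optimal control, von Kármán equations, abnormal multipliers, imperfect bifurcation.

*AMS Subject classification:* 49K20, 74K20, 74G60.

## 1. FORMULATION OF THE PROBLEM

We use the setting of [1]. Let $\Omega\subset\mathbb R^2$ be a bounded simply connected region with a piecewise smooth Lipschitz boundary $\Gamma=\bar\Gamma_1\cup\bar\Gamma_2\cup\bar\Gamma_3$. We write $(\cdot,\cdot)_0$ and $|\cdot|_0$ for the scalar product and the norm of $L^2(\Omega)$, $\|\cdot\|_2$ for the norm of $H^2(\Omega)$, and $y_\nu$ for the normal derivative. We put $[y,w]=y_{11}w_{22}+y_{22}w_{11}-2y_{12}w_{12}$.

Let $V$ be the closure in $H^2(\Omega)$ of the smooth functions with $y=y_\nu=0$ on $\Gamma_1$ and $y=0$ on $\Gamma_2$. For a fixed Poisson constant $\mu\in[0,\frac12)$ and spring coefficients $k_2,k_{31},k_{32}\ge0$ set

$$A(y,w)=\int_\Omega\big[y_{11}w_{11}+2(1-\mu)y_{12}w_{12}+y_{22}w_{22}+\mu(y_{11}w_{22}+y_{22}w_{11})\big]dx,$$

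$$a(y,w)=\int_{\Gamma_2}k_2y_\nu w_\nu\,ds+\int_{\Gamma_3}(k_{31}y_\nu w_\nu+k_{32}yw)\,ds,$$

$$B(\psi,y,w)=\int_\Omega\big[\psi_{12}(y_2w_1+y_1w_2)-\psi_{22}y_1w_1-\psi_{11}y_2w_2\big]dx.$$

We assume that $a$ is positive on the nonzero affine functions in $V$. Then $((y,w))=A(y,w)+a(y,w)$ is a scalar product on $V$, and its norm $\|\cdot\|$ is equivalent to $\|\cdot\|_2$. On $H_0^2(\Omega)$ we use $((\varphi,\psi))_0=(\Delta\varphi,\Delta\psi)_0$ and the corresponding norm $\|\cdot\|_0$.

For $y,w\in H^2(\Omega)$ define $C_2(y,w)\in H_0^2(\Omega)$ by

$$((C_2(y,w),\psi))_0=\int_\Omega\psi[y,w]\,dx=\int_\Omega w[\psi,y]\,dx=B(\psi,y,w)\quad\forall\psi\in H^2_0(\Omega).\tag{1.1}$$

Put $Q(y)=\frac14\|C_2(y,y)\|_0^2$. Neither $A$ nor $C_2$ changes when an affine function is added to an argument. By (1.1),

$$\|C_2(y,w)\|_0\le c\,|\nabla y|_{L^4}|\nabla w|_{L^4}.\tag{1.2}$$

The edge stress is given by a biharmonic function $F\in H^2(\Omega)$. The operators $M:L^2(\Omega)\to V$ and $L,C:V\to V$ are defined by

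$$((Mv,\varphi))=(v,\varphi)_0,\qquad((Ly,\varphi))=B(F,y,\varphi),$$

$$((C(y),\varphi))=Q'(y)\varphi=((C_2(y,y),C_2(y,\varphi)))_0 .$$

They are compact, and so are the derivatives of $C$, because the imbedding $H^2\subset W^{1,4}$ is compact. The state equation is

$$G(y)\equiv y-Ly+C(y)=Mv.\tag{1.3}$$

We suppose that

$$((Ly,y))\le\gamma\|y\|^2\quad\forall y\in V,\qquad\gamma<1.\tag{1.4}$$

Let $Y(K)$ be the set of all solutions of (1.3) with $|v|_0\le K$. It is bounded by (1.4), and hence compact in $V$ by (1.3).

**Optimal Control Problem P(K).** *Minimize $\mathscr J(y)+j(v)$ over the couples with $G(y)=Mv$ and $|v|_0\le K$.*

Let $\mathscr J$ and $j$ be continuously differentiable and let $j$ be convex. By [1, Theorem 3.3], for each solution $(y_0,u)$ there are $\lambda_0,\lambda_1\ge0$ and $z\in V$, not all zero, such that

$$G'(y_0)z=-\lambda_0R\mathscr J'(y_0),\qquad z=\lambda_0j'(u)+\lambda_1u,\qquad\lambda_1(|u|_0-K)=0.\tag{1.5}$$

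Here $R:V^*\to V$ is the Riesz operator. The same theorem gives $\lambda_0\neq0$ if

$$|u|_0<c_*(1-\gamma)^{3/2},\tag{1.6}$$

where $c_*>0$ depends on the plate and its supports, but not on $F$. We investigate the necessity of (1.6).

Nonuniqueness for the von Kármán equations was studied by Knightly and Sather [7]. For semilinear second order equations with several states, normality was proved by Bonnans and Casas [2] and by Vexler [11]. These proofs use unique continuation from a set on which the control can be varied freely, so they do not cover a control on the boundary of an $L^2$ ball. The paper [11] also contains an abnormal example with pointwise bounds. For a fixed cost, the calmness argument of Clarke [4] yields normal multipliers at almost every level of an inequality constraint. We know of no earlier abnormal example for Problem P(K).

## 2. SINGULAR RADII

**Definition 2.1.** A number $K>0$ is a *singular radius* if there are $y,u\in V$ with $|u|_0=K$ and

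$$G(y)=Mu,\qquad G'(y)u=0.\tag{2.1}$$

The proof of the next theorem uses the method of Fučík, Nečas, J. Souček and V. Souček [5].

**Theorem 2.1.** *Let (1.4) hold. Every bounded interval contains only finitely many singular radii. If $K>0$ is not singular, then $\lambda_0\ne0$ in (1.5), whatever the functionals $\mathscr J$, $j$ are.*

Proof. If $\lambda_0=0$, then $z=\lambda_1u$. Hence $\lambda_1>0$, $|u|_0=K$, and (2.1) holds. This proves the second assertion.

The solutions of (2.1) are the critical points of the polynomial

$$\Phi(y,u)=((G(y),u))-\tfrac12|u|_0^2$$

on $V\times V$. The critical value at such a point is $\frac12|u|_0^2$.

The critical points with $|u|_0\le K$ form a compact set. Indeed, let $(y_n,u_n)$ be a sequence of them. We may assume $y_n\to y$. Then $u_n=(L-C'(y_n))u_n$, and these operators converge in norm to a compact operator. If $\|u_n\|\to\infty$, a subsequence of $u_n/\|u_n\|$ converges to a unit vector in $V$ and to zero in $L^2(\Omega)$, which is impossible. So $\{u_n\}$ is bounded, and therefore relatively compact.

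The Hessian of $\Phi$ is a compact perturbation of the map interchanging the two factors, so it is a selfadjoint Fredholm operator. Near each critical point, the Lyapunov–Schmidt reduction identifies the critical values of $\Phi$ with those of a real analytic function of finitely many variables. Such a function has finitely many critical values on each compact set [10]. A finite covering completes the proof. Q.E.D.

The next theorem shows that (1.6) is far from sharp when the buckling mode is simple.

**Theorem 2.2.** *Let $F$ be such that $L\le I$ and $\ker(I-L)=\mathbb R\phi$, where $\|\phi\|=1$ and $Q(\phi)>0$. Then the singular radii belonging to the stress functions $\gamma F$, $0\le\gamma<1$, have a positive lower bound independent of $\gamma$.*

Proof. Write $\hat y=y/\|y\|$ and let $y^\perp$ be the component of $y$ orthogonal to $\phi$. We have $((y-\gamma Ly,y))\ge c_1\|y^\perp\|^2$ with $c_1>0$ independent of $\gamma$. Suppose that (2.1) holds along a sequence of triples $(\gamma,y,u)$ with $0<|u|_0\to0$. Testing the equations with $y$ and $u$, and using $C'(y)y=3C(y)$, we obtain

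$$c_1\|y^\perp\|^2+4Q(y)\le c|u|_0\|y\|,\tag{2.2}$$

$$c_1\|\hat u^\perp\|^2+\|y\|^2((C'(\hat y)\hat u,\hat u))\le0,\qquad|u|_0^2=-2((C(y),u)).\tag{2.3}$$

If $\|y\|$ stayed away from zero along a subsequence, (2.2) would give $\hat y^\perp\to0$ and $Q(\hat y)\to0$, contrary to $Q(\phi)>0$. Hence $y\to0$, and $\hat u^\perp\to0$ by (2.3).

Consequently $\|u\|\le c|u|_0$, and the identity in (2.3) gives $|u|_0\le c\|y\|^3$. Now (2.2) yields $\hat y^\perp\to0$. Therefore $((C'(\hat y)\hat u,\hat u))\to12Q(\phi)>0$, which contradicts (2.3). Q.E.D.

**Remark 2.1.** A singular radius requires more than a noninvertible linearization: the load itself must lie in the kernel. The norm on the loads matters here. If $F=0$ and loads are measured by $\|Mv\|$, the analogue of (2.1) is $G'(y)G(y)=0$. This has no solution $y\neq0$, since $((G'(y)y,G(y)))=((y+3C(y),y+C(y)))>0$.

## 3. A CRITERION OF ABNORMALITY

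We consider the tracking functionals

$$\mathscr J(y)=|y-z_0|_0^2,\qquad j(v)=\beta|v|_0^2.\tag{3.1}$$

For them Problem P(K) has a solution by [1, Theorem 2.1].

**Definition 3.1.** A number $K>0$ is an *abnormal radius* if there are $\beta_0>0$ and a nonempty open set of targets $z_0\in L^2(\Omega)$ such that, for these targets and $0\le\beta\le\beta_0$, the conditions (1.5) force $\lambda_0=0$ at every solution of P(K).

Every abnormal radius is singular. We shall find abnormal radii by showing that some $Y(K)$ is disconnected.

Let $X$ be a Hilbert space, and let $\mathcal V$ be a Hilbert space imbedded densely and compactly in $L^2(\Omega)$. Then $L^2(\Omega)\subset\mathcal V^*$, again densely and compactly.

**Definition 3.2.** A bounded open set $O\subset X$ is a *pocket* of a map $\mathcal G:X\to\mathcal V^*$, with *bounds* $0<K_-<K_+$, if the solutions $(y,v)\in X\times L^2(\Omega)$ of $\mathcal G(y)=v$ have the following properties:

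(i) $y\in\partial O$ implies $|v|_0>K_+$;

(ii) $y\in\bar O$ implies $|v|_0>K_-$;

(iii) there is a solution with $y\in O$ and $|v|_0<K_+$.

**Lemma 3.1.** *Let (1.4) hold. If $R^{-1}G:V\to V^*$ has a pocket with bounds $K_\pm$, then there is an abnormal radius in $(K_-,K_+)$.*

Proof. Let $K$ be the least value of $|v|_0$ over the solutions of (1.3) with $y\in\bar O$. It is attained by compactness, and $K_-<K<K_+$. By (i), every minimizing couple $(y,u)$ has $y\in O$.

The range of $(w,v)\mapsto G'(y)w-Mv$ is dense and contains a closed subspace of finite codimension, so it equals $V$. The Lagrange multiplier rule for the minimization of $\frac12|v|_0^2$ therefore shows that every minimizing couple satisfies $u\in V$ and $G'(y)u=0$.

The sets $Y_1=Y(K)\cap O$ and $Y_2=Y(K)\setminus O$ are compact and disjoint, and $0\in Y_2$. Let $d>0$ be their distance in $L^2(\Omega)$. Take

$$0<\operatorname{dist}(z_0,Y_1)<d/4,\qquad\beta K^2\le d^2/4.$$

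These targets form a nonempty open set. Some admissible couple has a cost less than $5d^2/16$, while every state in $Y_2$ costs at least $9d^2/16$. So every solution $(y_0,u)$ of P(K) has $y_0\in Y_1$, and it is one of the minimizing couples above.

Now (1.5) gives $z=(2\beta\lambda_0+\lambda_1)u$, whence

$$0=G'(y_0)z=-2\lambda_0M(y_0-z_0).$$

Since $M$ is injective and $y_0\ne z_0$, we get $\lambda_0=0$. Q.E.D.

We shall repeatedly use the following fact. If a $C^1$ map between Hilbert spaces has a zero at which its derivative is surjective, then every sufficiently $C^1$-close map has a nearby zero. To see this, restrict the map to a complement of the kernel and apply the contraction principle.

**Lemma 3.2.** *Let $\mathcal G_n,\mathcal G:X\to\mathcal V^*$ be continuous polynomial maps of bounded degree, with $\mathcal G_n\to\mathcal G$ uniformly on bounded sets. Let $\mathcal G$ be the sum of a linear isomorphism and a compact map. Then a pocket of $\mathcal G$ is a pocket of $\mathcal G_n$, with the same bounds, for all large $n$.*

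Proof. Suppose that (i) or (ii) is violated by solutions $\mathcal G_n(y_n)=v_n$ for infinitely many $n$. Along a subsequence, $v_n$ converges weakly in $L^2(\Omega)$ and strongly in $\mathcal V^*$. Since $\mathcal G(y_n)-v_n\to0$, a further subsequence of $y_n$ converges strongly. The limit violates the same property for $\mathcal G$.

The operator $\mathcal G'(y)$ is Fredholm, so the derivative of $(y,v)\mapsto\mathcal G(y)-v$ is surjective, as in Lemma 3.1. For polynomials of bounded degree, uniform convergence on bounded sets implies convergence of the derivatives. Hence (iii) persists. Q.E.D.

**Remark 3.1.** For the costs in the proof of Lemma 3.1, the optimal value of P(K) jumps at the abnormal radius. It is at least $9d^2/16$ for every smaller radius.

## 4. ABNORMAL RADII OF A PLATE WITHOUT EDGE STRESS

The plate of this section is simply supported along a slightly wavy edge. A small load tilts it about this edge, and the tilt forces fine wrinkles into it. The wrinkles compress the interior until it buckles. Weak springs on the opposite edge make the bifurcation imperfect, which detaches a branch of equilibria.

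The use of fine corrugations to produce a finite strain is familiar from convex integration; see [8]. Detached branches are a classical feature of imperfect bifurcation [3], [6]. We have to show that the branch stays detached when all loads of a ball are admitted.

Let $\Omega=(0,1)^2$, with lower side $\Gamma_-$ and upper side $\Gamma_+$. Let $V_0$ be the closure in $H^2(\Omega)$ of the smooth functions vanishing on $\Gamma_-$, and put

$$W=\{w\in V_0\mid(w,x_2)_0=0\}.$$

Then $V_0=\mathbb Rx_2\oplus W$. We equip $W$ with the scalar product $A$, whose norm is equivalent there to $\|\cdot\|_2$.

Fix $\chi\in C_0^\infty((0,1)\times(-1,1))$, not identically zero on $\Gamma_-$. With $\mu_0=(1-\mu)/2$ define

$$g(t)=(1+\mu_0t)e^{-t},\qquad\eta_n^0=n^{-1/2}g(nx_2)\cos nx_1,\qquad\eta_n=\chi\eta_n^0.$$

The function $\eta_n^0$ is biharmonic. Since $g''(0)=\mu g(0)$, its bending moment $(\partial_2^2+\mu\partial_1^2)\eta^0_n$ vanishes on $\Gamma_-$. For $i\le3$ we have

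$$|D^i\eta_n^0|+|D^i\eta_n|\le c\,n^{i-1/2}e^{-3nx_2/4}.\tag{4.1}$$

**Lemma 4.1.** (i) *$\|C_2(\eta_n,w)\|_0\le cn^{-1/2}\|w\|_2$ for all $w\in H^2(\Omega)$.*

(ii) *The functions $C_2(\eta_n,\eta_n)$ converge uniformly to a biharmonic function $\Psi\in H^2(\Omega)$. It satisfies $\Psi=\Psi_\nu=0$ on $\Gamma_+$ and $\int_\Omega\Psi_{22}\,dx>0$.*

(iii) *The functionals $A(\eta_n,\cdot)$ and $Q'(\eta_n)$ converge weakly to zero in $V_0^*$.*

Proof. We use Hardy's inequality $|x_2^{-2}\psi|_0\le c\|\psi\|_0$ for $\psi\in H_0^2(\Omega)$. Together with (1.1) and $x_2^2|D^2\eta_n|\le cn^{-1/2}$, it gives (i).

To prove (ii), put $t=nx_2$. Since $gg''-g'^2=-\mu_0^2e^{-2t}$, we have

$$[\eta_n^0,\eta_n^0]=n^3\big(-\tfrac12(g^2)''(t)+\mu_0^2e^{-2t}\cos2nx_1\big).$$

Let $g_0''=-\frac12g^2$ with $g_0(0)=g_0'(0)=0$, and set

$$\theta_n=n^{-1}\big(g_0(t)+\tfrac1{32}\mu_0^2\,t^2e^{-2t}\cos2nx_1\big).$$

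Then $\Delta^2\theta_n=[\eta_n^0,\eta_n^0]$, $\chi^2\theta_n\in H_0^2(\Omega)$ and $|\theta_n|\le cx_2$. Moreover,

$$\theta_n=-\tau x_2+\tau'/n+h_n,\qquad\tau=\tfrac12\int_0^\infty g^2dt>0,$$

where $\tau'$ is a constant and $|D^ih_n|\le cn^{i-1}e^{-nx_2}$ for $i\le3$.

Let $\psi\in H_0^2(\Omega)$ solve $\Delta^2\psi=\tau\Delta^2(\chi^2x_2)$, and write

$$C_2(\eta_n,\eta_n)=\chi^2\theta_n+\psi+\varrho_n.\tag{4.2}$$

Then $\varrho_n\in H_0^2(\Omega)$ and

$$\Delta^2\varrho_n=\big([\eta_n,\eta_n]-\chi^2[\eta_n^0,\eta_n^0]\big)-\big(\Delta^2(\chi^2h_n)-\chi^2\Delta^2h_n\big)-\frac{\tau'}n\Delta^2\chi^2.$$

Every term in the two differences contains a derivative of $\chi$. Hence the right-hand side is bounded by $c(n^2e^{-nx_2}+n^{-1})$, and Hardy's inequality yields $\|\varrho_n\|_0\le cn^{-1/2}$.

It follows that $C_2(\eta_n,\eta_n)\to\Psi=\psi-\tau\chi^2x_2$ uniformly. This function is biharmonic and has zero Dirichlet data on $\Gamma_+$. Finally, $\int_\Omega\Psi_{22}\,dx=\tau\int_{\Gamma_-}\chi^2ds>0$.

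For (iii), note that $\omega_n=n^{1/2}e^{-nx_2/2}$ converges weakly to zero in $L^2(\Omega)$. Let $\varphi\in V_0$. By (4.2), (4.1) and (i),

$$|Q'(\eta_n)\varphi|\le\Big|\int_\Omega\chi^2\theta_n[\eta_n,\varphi]\,dx\Big|+\|\psi+\varrho_n\|_0\|C_2(\eta_n,\varphi)\|_0\le c\int_\Omega\omega_n|D^2\varphi|\,dx+cn^{-1/2}\|\varphi\|_2\to0.$$

Green's formula gives $A(\eta_n^0,\chi\varphi)=0$. Therefore $A(\eta_n,\varphi)=A(\chi\eta_n^0,\varphi)-A(\eta_n^0,\chi\varphi)$ is a sum of integrals of $D^i\eta_n^0D^2\varphi$ and $D^2\eta_n^0D^i\varphi$ with $i\le1$. Their coefficients are smooth and vanish near the lateral sides. In the integrals of the second kind we use $\eta_n^0=-n^{-2}\partial_1^2\eta_n^0$ and integrate by parts once in $x_1$. By (4.1),

$$|A(\eta_n,\varphi)|\le c\int_\Omega\omega_n(|\varphi|+|D\varphi|+|D^2\varphi|)\,dx\to0.\qquad\text{Q.E.D.}$$

Define $T:W\to W$ by $A(Tw,\varphi)=-\int_\Omega\Psi[w,\varphi]\,dx$ for all $\varphi\in W$.

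**Lemma 4.2.** *The operator $T$ is compact and selfadjoint, and it has infinitely many positive eigenvalues. If $z\neq0$ is an eigenfunction belonging to one of them, then $Q(z)>0$, and $z$, $z_\nu$ do not both vanish identically on $\Gamma_+$.*

Proof. Symmetry is clear. If $\Psi$ is replaced by $C_2(\eta_n,\eta_n)$, the resulting operator is compact by (1.1) and (1.2). These operators converge to $T$ in norm by Lemma 4.1 (ii).

For $w\in C_0^\infty(\Omega)$ we have $-\int\Psi[w,w]\,dx=-B(\Psi,w,w)$. This is positive for $w=\zeta\cos lx_1$ if $\zeta\neq0$ is supported in the nonempty open set $\{\Psi_{22}>0\}$ and $l$ is large. Take any number of such functions with disjoint supports, and add multiples of $x_2$ to bring them into $W$. They span a subspace on which $T$ is positive. Hence there are infinitely many positive eigenvalues.

Let $z=s^2Tz$, $z\neq0$. If $Q(z)=0$, then $[z,z]=0$ and so $A(z,z)=0$, a contradiction.

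The identity $A(z,\varphi)+s^2\int\Psi[z,\varphi]\,dx=0$ holds for all $\varphi\in V_0$, since it is trivial for $\varphi=x_2$. Solutions of linear elliptic equations with analytic coefficients are analytic, and a biharmonic function with zero Dirichlet data on a segment extends analytically across it [9]. Extend $\Psi$ in this way to a small disc centred at an interior point of $\Gamma_+$.

If $z=z_\nu=0$ on $\Gamma_+$, the extension of $z$ by zero is an $H^2$ solution of $\Delta^2z+s^2[\Psi,z]=0$ in the union of $\Omega$ and this disc. It is analytic and vanishes on an open set. So $z=0$, again a contradiction. Q.E.D.

The eigenvalues need not be simple, so we treat the bifurcation equation in any dimension.

**Lemma 4.3.** *Let $q$ be a positive definite quartic form on a Euclidean space $E\neq\{0\}$. Let $f$ be a regular value of the map $(p,t)\mapsto\nabla q(p)-tp$ on $E\times\mathbb R$, and let $Z$ be its preimage. Then there are $t_0>0$ and a bounded open set $D\subset E\times\mathbb R$ such that $Z$ meets $D\cap\{t<t_0\}$ and does not meet $\partial D\cap\{t\le t_0\}$.*

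Proof. The set $Z$ is a closed one-dimensional submanifold, and $4q(p)-t|p|^2=f\cdot p$ on it. For large $|t|$, the contraction $p\mapsto(\nabla q(p)-f)/t$ gives exactly one solution with $|p|\le1$. For large negative $t$ there is no other solution, because $|p|\le|f|/|t|$. For large positive $t$, a minimizer of $q(p)-\frac t2|p|^2-f\cdot p$ is a second solution: the minimum is of order $-t^2$, so it is attained outside the unit ball.

By Sard's theorem, choose a large $t_0$ such that $\pm t_0$ are regular values of $t|_Z$. Then $Z\cap\{|t|\le t_0\}$ is a compact one-dimensional manifold with boundary. It has exactly one boundary point on $t=-t_0$ and at least two on $t=t_0$. Hence one of its components is an arc with both ends on $t=t_0$. This arc has a positive distance from the rest of $Z\cap\{t\le t_0\}$, and we take for $D$ a small neighbourhood of it. Q.E.D.

For smooth functions $\kappa_1,\kappa_2$ on $\bar\Gamma_+$ put

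$$\hat a(y,\varphi)=\int_{\Gamma_+}(\kappa_1y_\nu\varphi_\nu+\kappa_2y\varphi)\,ds.$$

For $\rho>0$ we introduce the limit operator $\mathcal G:\mathbb R\times W\to V_0^*$,

$$\langle\mathcal G(s,w),\varphi\rangle=A(w,\varphi)+\rho^3s\,\hat a(x_2,\varphi)+s^2\int_\Omega\Psi[w,\varphi]\,dx+Q'(w)\varphi.\tag{4.3}$$

If $\kappa_1,\kappa_2>0$, then $\alpha=\hat a(x_2,x_2)>0$, and the first two terms define a linear isomorphism. The other two are compact.

**Lemma 4.4.** *For every $m$ there are smooth $\kappa_1,\kappa_2>0$ and $\rho>0$ such that $\mathcal G$ has $m$ pockets whose intervals $(K_-,K_+)$ are disjoint.*

Proof. Let $s_1^{-2},\dots,s_m^{-2}$, with $s_i>0$, be distinct eigenvalues of $T$. Denote their eigenspaces by $E_i$ and the orthogonal projections by $P_i$. Let $\hat C$ and $\hat M$ be the analogues of $C$ and $M$ in $W$. Define $f\in W$ by $A(f,\varphi)=-\hat a(x_2,\varphi)$ for $\varphi\in W$.

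By Lemma 4.2, each linear map $(\kappa_1,\kappa_2)\mapsto P_if$ is onto $E_i$. Choose a finite-dimensional space of pairs $(\kappa_1,\kappa_2)$ which contains $(1,1)$ and on which all these maps are still onto. By Sard's theorem, for almost every pair in this space and every $i$, the vector $s_iP_if$ is a regular value of

$$(p,t)\mapsto P_i\hat C(p)-tp,\qquad(p,t)\in E_i\times\mathbb R.$$

Fix such a pair close to $(1,1)$, so that it is positive. Fix $i$, and take $D$ and $t_0$ from Lemma 4.3 for $q=Q|_{E_i}$ and this regular value.

Testing $\mathcal G(s,w)=v$ with $x_2$ and using $|x_2|_0^2=\frac13$, we get

$$v=\rho^3(3\alpha sx_2+v'),\quad(v',x_2)_0=0,\qquad|v|_0^2=\rho^6(3\alpha^2s^2+|v'|_0^2).\tag{4.4}$$

Substitute $s=s_i(1+\rho^2t)^{1/2}$ and $w=\rho p+\rho^2b$, where $p\in E_i$ and $b\in E_i^\perp$. The remaining equations become

$$\begin{aligned}P_i\hat C(p+\rho b)-tp&=P_i(sf+\hat Mv'),\\(I-s^2T)b&=\rho(I-P_i)\big(sf+\hat Mv'-\hat C(p+\rho b)\big).\end{aligned}\tag{4.5}$$

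Let $O$ be the set of all $(s,w)$ with $(p,t)\in D$ and $A(b,b)<1$. Put

$$K_-=\sqrt3\,\alpha s_i\rho^3(1-\rho),\qquad K_+=\sqrt3\,\alpha s_i\rho^3(1+\rho^2t_0)^{1/2}.$$

We verify Definition 3.2 for small $\rho$. Property (ii) follows from (4.4), since $t$ is bounded on $\bar O$.

Consider a solution in $\bar O$ with $|v|_0\le K_+$. By (4.4), $t\le t_0$ and $|v'|_0=O(\rho)$. The operator $I-s^2T$ is uniformly invertible on $E_i^\perp$, so (4.5) gives

$$b=O(\rho),\qquad P_i\hat C(p)-tp-s_iP_if=O(\rho).$$

The left-hand side of the last relation is bounded away from zero on the compact set $\partial D\cap\{t\le t_0\}$. This proves (i).

Finally, put $v'=0$. For $\rho=0$ the system (4.5) has a solution with $b=0$, $(p,t)\in D$ and $t<t_0$, at which its derivative in $(p,t,b)$ is surjective. This solution persists for small $\rho$, which proves (iii).

The $m$ intervals are disjoint for small $\rho$, because the numbers $s_i$ are distinct. Q.E.D.

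We can now prove the main result of this section.

**Theorem 4.1.** *For every $\mu\in[0,\frac12)$ and every integer $m\ge1$ there are $h\in C_0^\infty(0,1)$ and smooth positive functions $\bar k_{31},\bar k_{32}$ on $[0,1]$ with the following property. Let the plate*

$$\Omega_\delta=\{x\mid0<x_1<1,\ \delta h(x_1)<x_2<1\}$$

*be simply supported on its lower side ($k_2=0$), free on its lateral sides, and elastically supported on its upper side with $k_{31}=\delta\bar k_{31}$, $k_{32}=\delta\bar k_{32}$. Let $F=0$. Then, for all sufficiently small $\delta>0$, the plate has at least $m$ abnormal radii.*

Proof. Fix $\kappa_1,\kappa_2,\rho$ as in Lemma 4.4. We first choose $n$ large and then $\delta$ small.

*Step 1.* Define $\mathcal G_n:\mathbb R\times W\to V_0^*$ by

$$\langle\mathcal G_n(s,w),\varphi\rangle=A(s\eta_n+w,\varphi)+\rho^3s\,\hat a(x_2,\varphi)+Q'(s\eta_n+w)\varphi.$$

This map is also the sum of an isomorphism and a compact map.

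The functionals $A(\eta_n,\cdot)$ and $Q'(\eta_n)$ vanish at $x_2$. On $V_0$ they are therefore equal to $A(r_n,\cdot)$ and $A(r_n',\cdot)$ with $r_n,r_n'\in W$. By Lemma 4.1 (iii), $r_n$ and $r_n'$ tend to zero weakly in $W$, and hence strongly in $W^{1,4}(\Omega)$.

Put $w^n=w-sr_n-s^3r_n'$. Then

$$A(s\eta_n+w^n,\varphi)=A(w,\varphi)-s^3Q'(\eta_n)\varphi.$$

By Lemma 4.1 (i), uniformly for bounded $s,w,\varphi$,

$$Q'(s\eta_n+w^n)\varphi=s^3Q'(\eta_n)\varphi+s^2\int_\Omega C_2(\eta_n,\eta_n)[w^n,\varphi]\,dx+Q'(w^n)\varphi+O(n^{-1/2}).$$

Add these relations and use Lemma 4.1 (ii), the compactness of $T$, and (1.2). We find that $\mathcal G_n(s,w^n)\to\mathcal G(s,w)$ in $V_0^*$, uniformly on bounded sets.

These maps are polynomials in $(s,w)$ of degree at most nine. The substitution $(s,w)\mapsto(s,w^n)$ is a homeomorphism preserving bounded sets. By Lemma 3.2 we can fix $n$ such that $\mathcal G_n$ has $m$ pockets with disjoint intervals.

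*Step 2.* Put $h(x_1)=-\eta_n(x_1,0)$, $\bar k_{31}=\rho^3\kappa_1$ and $\bar k_{32}=\rho^3\kappa_2$. For small $\delta$ the map

$$\Theta(x)=(x_1,\ x_2-\delta\eta_n(x))$$

is a diffeomorphism of $\bar\Omega$ onto $\bar\Omega_\delta$. It is the identity near the upper and lateral sides. Let $J$ be its Jacobian, and write $\tilde\varphi=\varphi\circ\Theta^{-1}$.

The space $V$ of the plate is $\{\tilde\varphi\mid\varphi\in V_0\}$. Thus every $y\in V$ has a unique representation

$$y\circ\Theta=\delta^{-1}sx_2+w,\qquad(s,w)\in\mathbb R\times W.$$

The function $(x_2-\delta\eta_n)\circ\Theta^{-1}$ is the second coordinate on $\Omega_\delta$. Hence $y$ differs from $(s\eta_n+w)\circ\Theta^{-1}$ by an affine function.

Let $A_\delta$ and $Q_\delta$ be the forms $A$ and $Q$ of the region $\Omega_\delta$, transported to $\Omega$. The state equation reads

$$A_\delta(s\eta_n+w,\varphi)+\rho^3\hat a(sx_2+\delta w,\varphi)+Q_\delta'(s\eta_n+w)\varphi=\int_\Omega(v\circ\Theta)\varphi J\,dx\quad\forall\varphi\in V_0.$$

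Replace $\varphi$ by $J^{-1/2}\varphi$. The right-hand side becomes $(v^\flat,\varphi)_0$, where $v\mapsto v^\flat=J^{1/2}(v\circ\Theta)$ is an isometry of $L^2(\Omega_\delta)$ onto $L^2(\Omega)$.

As $\delta\to0$, the map $\Theta$ tends to the identity with all derivatives. So $A_\delta$, and the transported bilinear and trilinear forms in (1.1), converge in norm to those of $\Omega$. Consequently the left-hand side is a cubic polynomial map which converges to $\mathcal G_n$ uniformly on bounded sets.

By Lemma 3.2, the state operator has $m$ pockets with disjoint intervals for all small $\delta$. Since $L=0$, the condition (1.4) holds, and Lemma 3.1 gives $m$ abnormal radii. Q.E.D.

## 5. SHARPNESS OF THE SMALLNESS CONDITION

Now let $\Omega$ be the unit disc, with polar coordinates $r,\theta$, and let $\Gamma=\Gamma_3$. In view of Theorem 2.2 we look for a plate with two buckling modes. The reduction to two modes is classical; cf. [3]. Here the supports and the edge stress must be designed so that the reduced problem has a detached branch.

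We say that a continuous function $N$ on a plane has a *valley* $D$ if $D$ is bounded and open, $0\notin\bar D$, and $\min_{\bar D}N<\min_{\partial D}N$. A valley persists under perturbations which are uniformly small on $\bar D$.

For a smooth biharmonic function $w$, Green's formula has the form

$$A(w,\varphi)=\int_\Gamma\big(\mathcal M(w)\varphi_\nu+\mathcal T(w)\varphi\big)ds,\qquad\mathcal M(w)=w_{rr}+\mu(w_r+w_{\theta\theta}),\tag{5.1}$$

where $\mathcal T(w)$ is smooth and linear in $w$.

**Lemma 5.1.** *There are a positive definite symmetric matrix $H$ and biharmonic polynomials $w_\xi$, linear in $\xi\in\mathbb R^2$, such that $\mathcal M(w_\xi)=-(6+2\mu)\,\xi\cdot\nu$ on $\Gamma$ and $|\nabla\mathcal E|$ has a valley, where*

$$\mathcal E(\xi)=\tfrac12H\xi\cdot\xi+Q(w_\xi).$$

Proof. The polynomials $w^i=x_i(1-r^2)$ are biharmonic, and $\mathcal M(w^i)=-(6+2\mu)\nu_i$. For an even $n\ge2$ put

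$$\eta=r^n\big(1+c_n(1-r^2)\big)\cos n\theta,\qquad c_n=\frac{(1-\mu)n(n-1)}{4n+2+2\mu}.$$

Then $\eta$ is biharmonic and $\mathcal M(\eta)=0$. The symmetry $x\mapsto-x$ shows that

$$Q(sw^1+b\eta)=q_1s^4-q_0s^2b^2+q_2b^4,$$

$$-q_0=\|C_2(w^1,\eta)\|_0^2+\tfrac12((C_2(w^1,w^1),C_2(\eta,\eta)))_0.$$

We claim that $q_0>0$ for large $n$. By (1.1), the first term is at most $c|\eta|_0^2=O(1)$. Since $[w^1,w^1]=8r^2+16r^2\cos2\theta$, the function $C_2(w^1,w^1)$ is the sum of

$$\psi(r)=(r^6-3r^2+2)/72$$

and a term of angular frequency two. The bracket $[\eta,\eta]$ contains only the frequencies $0$ and $2n$. Hence

$$((C_2(w^1,w^1),C_2(\eta,\eta)))_0=B(\psi,\eta,\eta)=-\int_\Omega\big(\psi''r^{-2}\eta_\theta^2+r^{-1}\psi'\eta_r^2\big)dx.$$

Here $\psi''=\frac13+O(1-r)$ and $r^{-1}\psi'=O(1-r)$. We have $\int r^{-2}\eta_\theta^2\,dx\ge\pi n/2$. The bound $|\nabla\eta|\le cnr^{n-1}(1+n(1-r))$ gives $\int(1-r)|\nabla\eta|^2dx=O(1)$. So the last display is at most $-\pi n/6+O(1)$, and the claim follows. Fix such an $n$. As $Q\ge0$, also $q_2>0$.

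For $\sigma>1$ put $s=\xi_1$, $b=\sigma^2\xi_2$ and

$$w_\xi=\xi_1w^1+\xi_2(w^2+\sigma^2\eta),\qquad H\xi\cdot\xi=\sigma s^2+2sb+b^2.$$

Then

$$\sigma^{-2}|\nabla_\xi\mathcal E|^2=(\sigma^{-1}\partial_s\mathcal E)^2+\sigma^2(\partial_b\mathcal E)^2.\tag{5.2}$$

As $\sigma\to\infty$, locally uniformly in $(s,b)$,

$$\sigma^{-1}\partial_s\mathcal E\to s,\qquad\partial_b\mathcal E\to f(s,b)=s+b-2q_0s^2b+4q_2b^3.$$

Choose $s_*>0$ with $f(s_*,1)<0$. Choose $s_0\in(0,s_*)$ with $2q_0s_0^2<1$, and $b_1>1$ with $f(s,b_1)>0$ for $s_0\le s\le2s_*$. Let $D$ be the rectangle $(s_0,2s_*)\times(0,b_1)$.

On the sides $s=s_0$, $b=0$ and $b=b_1$ we have $f>0$, so (5.2) tends to infinity there. On the fourth side, (5.2) is at least $4s_*^2-o(1)$. For large $\sigma$, the intermediate value theorem gives a point $(s_*,b)\in D$ with $\partial_b\mathcal E=0$, and there (5.2) equals $s_*^2+o(1)$. Thus $D$ is a valley for large $\sigma$. Q.E.D.

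**Lemma 5.2.** *There are smooth positive $k_{31},k_{32}$ and a biharmonic $F\in C^\infty(\bar\Omega)$ such that $L\le I$, the space $E=\ker(I-L)$ is two-dimensional, and the function*

$$N(p)=\max\{((p+C(p),\phi))\mid\phi\in E,\ |\phi|_0=1\},\qquad p\in E,$$

*has a valley.*

Proof. *The supports.* Replacing $H$ by a positive multiple only rescales $\xi$ and $|\nabla\mathcal E|$. So we may assume that $H_0=H-\pi(6+2\mu)I$ is positive definite. Put

$$\kappa(x)=\pi^{-1}(\det H_0)^{-1/2}(H_0^{-1}x\cdot x)^{-2},\qquad\hat a(y,\varphi)=\int_\Gamma\big((6+2\mu)y_\nu\varphi_\nu+\kappa y\varphi\big)ds.$$

Computing the second moments of $\exp(-\frac12H_0^{-1}x\cdot x)$ in polar coordinates gives $\int_\Gamma\kappa\,x\otimes x\,ds=H_0$. Hence, for $\ell_\xi(x)=\xi\cdot x$,

$$\hat a(\ell_\xi,\ell_{\xi'})=H\xi\cdot\xi',\qquad\hat a(\ell_\xi,1)=0.$$

*The edge stress.* In $A(w_\xi,\varphi)+\hat a(\ell_\xi,\varphi)$ the terms containing $\varphi_\nu$ cancel, by (5.1) and Lemma 5.1. So there is a smooth vector field $h$ on $\Gamma$ with

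$$A(w_\xi,\varphi)+\hat a(\ell_\xi,\varphi)=\int_\Gamma(h\cdot\xi)\varphi\,ds.$$

Taking $\varphi$ affine, we obtain $\int_\Gamma h\,ds=0$ and $\int_\Gamma(x_1h_2-x_2h_1)\,ds=0$. These conditions allow us to integrate $\frac{d}{ds}\nabla F_0=(h_2,-h_1)$ around $\Gamma$ to single-valued Dirichlet data. Let $F_0$ be the smooth biharmonic function with these data. Integration by parts gives

$$B(F_0,\ell_\xi,\varphi)=\int_\Gamma(h\cdot\xi)\varphi\,ds=A(w_\xi,\varphi)+\hat a(\ell_\xi,\varphi).\tag{5.3}$$

For a symmetric matrix $S$, let $F_S$ be the quadratic form with $B(F_S,y,\varphi)=\int_\Omega S\nabla y\cdot\nabla\varphi\,dx$. We take

$$a=\varepsilon\hat a,\qquad F=\varepsilon(F_0+F_S).$$

Then $((y-Ly,\varphi))=\mathcal D(y,\varphi)$, where

$$\mathcal D=A+\varepsilon d_S,\qquad d_S=\hat a-B(F_0+F_S,\cdot,\cdot).$$

*The kernel.* The space

$$Z=\Big\{\varphi\in H^2(\Omega)\ \Big|\ \int_\Omega\nabla\varphi\,dx=0,\ \int_\Gamma\kappa\varphi\,ds=0\Big\}$$

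is a complement of the affine functions. For small $(\varepsilon,S)$ the form $\mathcal D$ is coercive on $Z$. Define $\zeta_\xi\in Z$ by

$$\mathcal D(\zeta_\xi,\varphi)=-d_S(\ell_\xi,\varphi)\quad\forall\varphi\in Z.$$

It depends smoothly on $(\varepsilon,S)$. By (5.3), at $(\varepsilon,S)=(0,0)$ it differs from $w_\xi$ by an affine function.

Put $\phi_\xi=\ell_\xi+\varepsilon\zeta_\xi$. The decomposition $H^2(\Omega)=\mathbb R\oplus Z\oplus\{\phi_\xi\mid\xi\in\mathbb R^2\}$ is $\mathcal D$-orthogonal, and $\mathcal D(1,1)>0$ for $\varepsilon>0$. Using (5.3) again, we find

$$\varepsilon^{-1}\mathcal D(\phi_\xi,\phi_{\xi'})=-\pi S\xi\cdot\xi'-\varepsilon\mathcal D(\zeta_\xi,\zeta_{\xi'}).$$

By the implicit function theorem, this symmetric form vanishes for a suitable $S=S(\varepsilon)=O(\varepsilon)$. With this choice $L\le I$ and $E=\{\phi_\xi\mid\xi\in\mathbb R^2\}$.

*The valley.* As $\varepsilon\to0$ we have, locally uniformly in $\xi,\xi'$,

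$$\varepsilon^{-1}((\phi_\xi,\phi_{\xi'}))\to H\xi\cdot\xi',\qquad\varepsilon^{-4}Q'(\phi_\xi)\phi_{\xi'}\to Q'(w_\xi)w_{\xi'},\qquad|\phi_{\xi'}|_0^2\to\tfrac\pi4|\xi'|^2.$$

Therefore $\varepsilon^{1/2}N(\varepsilon^{-3/2}\phi_\xi)\to2\pi^{-1/2}|\nabla\mathcal E(\xi)|$ locally uniformly. By Lemma 5.1, $N$ has a valley for small $\varepsilon>0$. Q.E.D.

**Theorem 5.1.** *For every $\mu\in[0,\frac12)$ there are smooth positive coefficients $k_{31},k_{32}$ on the boundary of the unit disc, a smooth biharmonic function $F$ for which the largest eigenvalue of $L$ is 1, and a constant $c^*$ with the following property. For every $\gamma<1$ sufficiently close to 1, the plate with the stress function $\gamma F$ has an abnormal radius $K_\gamma$ satisfying*

$$c_*(1-\gamma)^{3/2}\le K_\gamma\le c^*(1-\gamma)^{3/2}.$$

Proof. Take the plate of Lemma 5.2 and a valley $D$ of $N$. The stress function $\gamma F$, $0\le\gamma<1$, satisfies (1.4) with the constant $\gamma$. Every abnormal radius satisfies the lower bound, by (1.6).

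We have $N(p)>0$ for $p\ne0$. Choose numbers

$$0<N_-<\min_{\bar D}N<N_+<\min_{\partial D}N.$$

Let $P$ be the orthogonal projection of $V$ onto $E$. Substitute

$$\rho^2=1-\gamma,\qquad y=\rho p+\rho^2b\quad(p\in E,\ b\in E^\perp),\qquad v=\rho^3\hat v.$$

The state equation becomes

$$\begin{aligned}((p+C(p+\rho b),\phi))&=(\hat v,\phi)_0\quad\forall\phi\in E,\\(I-\gamma L)b&=\rho(I-P)\big(M\hat v-C(p+\rho b)\big).\end{aligned}\tag{5.4}$$

The operator $I-\gamma L$ is uniformly invertible on $E^\perp$. Let $O$ be the set of all $y$ with $p\in D$ and $\|b\|<1$.

For a solution in $\bar O$ with $|\hat v|_0\le N_+$, the system (5.4) gives $b=O(\rho)$ and $N(p)\le|\hat v|_0+O(\rho)$. For small $\rho$ this proves (i) and (ii) of Definition 3.2, with $K_\pm=\rho^3N_\pm$.

To prove (iii), fix $p\in D$ with $N(p)<N_+$, and regard $(\hat v,b)\in E\times E^\perp$ as the unknown. For $\rho=0$, (5.4) is an invertible linear system. Its solution has $b=0$ and $|\hat v|_0=N(p)$, and it persists for small $\rho$.

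Thus $O$ is a pocket. Lemma 3.1 gives the assertion with $c^*=N_+$. Q.E.D.

**Remark 5.1.** In Theorem 5.1 the region, the supports and $F$ are fixed, and only the factor $\gamma$ varies. Hence the right-hand side of (1.6) cannot be replaced by any function whose ratio to $(1-\gamma)^{3/2}$ is unbounded as $\gamma\to1$, even if that function may depend on the plate. A ball is also an admissible set in [1, Theorem 3.2], so the same conclusion applies to that theorem.

**Remark 5.2.** Theorems 2.1 and 2.2 cover all the boundary conditions of Section 1, whereas both examples use a nonempty part $\Gamma_3$. We have not decided whether a plate clamped along its whole boundary can have an abnormal radius, nor whether a single plate can have infinitely many.
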